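# A Short Proof for Optimal Control of Linear Cost Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ohlin, Tegling and Rantzer on positive linear systems with linear cost and coupled input constraints. For strictly positive state costs, it states that finite optimal cost, solvability of an explicit Bellman equation and boundedness of a linear program are equivalent, and it identifies the optimal cost and feedback. Our proof is one cycle of three implications. It uses no value iteration, duality or general theory of dynamic programming. The original statement has a sign error in the program, and it allows zero state costs, for which it can fail. With the sign corrected, the same proof covers all nonnegative costs, provided that the least solution of the equation is used and certain variables of the program are fixed at zero.

## I. Introduction

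Stored goods, heat and traffic cannot be negative, and the cost of holding or moving them is often proportional to the amount. Optimal control of such quantities can be solved explicitly. Rantzer [2] obtained a linear optimal cost function for positive systems with a separate bound on each input. Ohlin, Tegling and Rantzer [1] extended this to groups of inputs that share a bound, as in network routing. Their theorem equates three properties: ($i$) the optimal cost is finite, ($ii$) a finite-dimensional Bellman equation has a nonnegative solution, and ($iii$) a linear program is bounded.

In this paper we prove the theorem in the order ($ii$) ⇒ ($i$) ⇒ ($iii$) ⇒ ($ii$). The first two implications come from summing one inequality along a trajectory. The third holds because the maximizer of the program cannot be improved. The optimal cost, the optimal feedback and uniqueness then follow without further work.

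The statement in the November 2023 preprint [1] needs two corrections: one constraint of the program has the wrong sign, and state costs equal to zero admit counterexamples (Section V). The authors' later restatement [3, Theorem 1] corrects the sign and assumes strictly positive state costs. Theorem 1 below contains that version in full. It also covers all the nonnegative costs allowed in [1], with the program restricted to a face of the orthant and the least solution of the equation selected.

Earlier proofs rest on value iteration. The proof in [1] uses it for ($i$) ⇔ ($ii$). It then asserts that every feasible point of the program is a lower bound on the optimal cost, which is the step that fails for zero state costs. The closest proof to supply this step is that of Pates and Rantzer [4], for general cones and strictly positive costs. They identify the value iterates by induction and take their limit from zero. They then iterate again from a feasible point and invoke a convergence rate from [5]. Li and Rantzer [6] and Li and Bertsekas [7] treat related classes under observability assumptions. They combine value iteration with the general theory of nonnegative costs, and obtain uniqueness from a convergence theorem of Yu and Bertsekas [8]. Proving ($i$) ⇒ ($iii$) directly makes all of these steps unnecessary for the present problem.

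The ingredients of our proof are known. The positivity calculation, the one-step minimization and the improvement of a maximizer are from [1] and are proved again here. The last of these is Tarski's fixed point argument [9]. Summing a Bellman inequality whose terminal term vanishes is the classical verification argument [10]. Restricting attention to functions for which this term vanishes is in the spirit of Bertsekas' regularity theory [11]. Our contribution is to arrange these steps so that nothing else is needed, even when some state costs are zero.

Section II sets up the problem, and Section III contains the theorem and its entire proof. Section IV gives two complements on zero state costs. Examples follow in Section V and conclusions in Section VI.

## II. Preliminaries

### A. Notation

Inequalities between vectors or matrices hold entry by entry, and $\mathbb R^n_+$ is the set of nonnegative vectors. We write $\mathbf 1$ for the all-ones vector and $e_k$ for the $k$th unit vector. For a vector or matrix $V$, the scalar $\min\{V,0\}$ is the least of zero and the entries of $V$.

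### B. Problem setup

For $x_0\in\mathbb R^n_+$, the problem of [1] is

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{t=0}^\infty\left[s^\top x(t)+r^\top u(t)\right]\\
\text{subject to}\quad&x(t+1)=Ax(t)+Bu(t),\quad x(0)=x_0,\\
&u(t)\in U(x(t)),
\end{aligned}\tag{1}
$$

where $s\in\mathbb R^n_+$, $r\in\mathbb R^m_+$ and

$$U(x)=\{u\in\mathbb R^m_+:\ \mathbf 1^\top u_i\le E_i^\top x\ \text{ for } i=1,\dots,M\}.$$

The input consists of blocks $u_i\in\mathbb R^{m_i}$, with corresponding blocks $r_i$ of $r$ and $B_i$ of $B$. The entries of $r_i$ are $r_{ij}$, and the columns of $B_i$ are $B_{ij}$. The vectors $E_i^\top\ge0$ are the rows of a matrix $E$.

A *trajectory* is a sequence $(x(t),u(t))$ that satisfies the constraints of (1) for some $x_0\ge0$. Its stage costs are $g_t=s^\top x(t)+r^\top u(t)$. The value of (1) is denoted $J^*(x_0)$. Define

$$T(p)=s+A^\top p+\sum_{i=1}^M\min\{r_i+B_i^\top p,0\}\,E_i. \tag{2}$$

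Let $K(p)$ be the feedback matrix with blocks

$$K_i(p)=\begin{cases}0&\text{if } r_i+B_i^\top p\ge0,\\ e_jE_i^\top&\text{otherwise,}\end{cases}\tag{3}$$

where $j$ is the index of any smallest entry of $r_i+B_i^\top p$.

## III. Main result

We use the two assumptions of [1]. The dimensions in the second require $M=n$; fewer constraints are covered by adding empty blocks.

**Assumption 1.** For each $i$, all rows of $B_i$ other than the $i$th are nonnegative.

**Assumption 2.** With $\beta_i=\min\{B_i,0\}$, it holds that $A+\operatorname{diag}(\beta)E\ge0$.

To accommodate zeros in $s$, let

$$P=\{p\in\mathbb R^n_+:\ p^\top x(t)\to0\text{ along every trajectory of finite cost}\}.$$

States remain nonnegative by (5) below. Hence $P$ is obtained from $\mathbb R^n_+$ by imposing $p_k=0$ for each $k$ such that $x_k(t)\not\to0$ along some trajectory of finite cost. If $s>0$, finite cost forces $x(t)\to0$, so $P=\mathbb R^n_+$.

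**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent:*

*($i$) $J^*(x_0)$ is finite for every $x_0\in\mathbb R^n_+$.*

*($ii$) The equation*

$$p=T(p)\tag{4}$$

*has a solution in $\mathbb R^n_+$.*

*($iii$) The following linear program has a bounded value:*

$$
\begin{aligned}
\text{Maximize}\quad&\mathbf 1^\top p\ \text{ over }p\in P,\ z\in\mathbb R^M_+\\
\text{subject to}\quad&p\le s+A^\top p-\sum_{i=1}^Mz_iE_i,\\
&z_i\ge-(r_{ij}+B_{ij}^\top p)\quad\text{for all }i,j.
\end{aligned}
$$

*When they hold, (4) has exactly one solution $p_*$ in $P$. It is the least nonnegative solution and the only optimal $p$ in ($iii$). Moreover, $J^*(x_0)=p_*^\top x_0$, and the feedback $u(t)=K(p_*)x(t)$ is optimal.*

*In particular, if $s>0$, the program ranges over all $p\in\mathbb R^n_+$, and any $p$ as in ($ii$) equals $p_*$.*

*Proof.* We begin with a single time step. Let $x\ge0$ and $u\in U(x)$. Assumption 1 gives $(Bu)_i\ge\beta_i\mathbf 1^\top u_i\ge\beta_iE_i^\top x$, so by Assumption 2,

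$$Ax+Bu\ge(A+\operatorname{diag}(\beta)E)\,x\ge0.\tag{5}$$

Each block $u_i$ ranges over a simplex with vertices $0$ and $(E_i^\top x)e_j$. Minimizing $(r_i+B_i^\top p)^\top u_i$ over these vertices gives

$$T(p)^\top x=\min_{u\in U(x)}\left[s^\top x+r^\top u+p^\top(Ax+Bu)\right],\tag{6}$$

with the minimum attained at $u=K(p)x$. Taking $x=e_k$ in (5) and (6) shows that $T$ is monotone: $0\le p\le q$ implies $0\le T(p)\le T(q)$. Along any trajectory, (6) gives

$$T(p)^\top x(t)\le g_t+p^\top x(t+1),\tag{7}$$

with equality if $u(t)=K(p)x(t)$.

Since $E\ge0$, the best choice of $z_i$ in ($iii$) is $-\min\{r_i+B_i^\top p,0\}$. The program therefore maximizes $\mathbf 1^\top p$ over

$$F=\{p\in P:\ p\le T(p)\}.$$

**($ii$) ⇒ ($i$).** Let $p=T(p)\ge0$ and apply the feedback $K(p)$. Summing the equalities (7) gives $\sum_{t<N}g_t=p^\top x_0-p^\top x(N)\le p^\top x_0$. Thus

$$J^*(x_0)\le\text{cost of the feedback }K(p)\le p^\top x_0.\tag{8}$$

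**($i$) ⇒ ($iii$).** Let $q\in F$ and take any trajectory of finite cost. Summing (7) and using $q\le T(q)$ gives $q^\top x_0\le\sum_{t<N}g_t+q^\top x(N)$. The last term tends to zero because $q\in P$. Thus

$$q^\top x_0\le J^*(x_0).\tag{9}$$

With $x_0=\mathbf 1$, this bounds the program.

**($iii$) ⇒ ($ii$).** The set $F$ is closed, contains $0$ and is bounded by ($iii$), so it contains a maximizer $p_*$. For $p=p_*$, the right side of (7) tends to zero along every trajectory of finite cost, so $T(p_*)\in P$. Monotonicity turns $p_*\le T(p_*)$ into $T(p_*)\le T(T(p_*))$. Hence $T(p_*)$ lies in $F$ and dominates $p_*$. By maximality, $T(p_*)=p_*$.

Both (8) and (9) apply to $p_*$. Therefore $J^*(x_0)=p_*^\top x_0$, and $K(p_*)$ attains this cost. With $x_0=e_k$, the same two bounds give $q\le p_*\le p$ for every $q\in F$ and every nonnegative solution $p$ of (4). This proves the minimality and uniqueness claims. ∎

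**Remark 1.** The assumptions enter only through $Ax+Bu\ge0$. The proof therefore also applies under the positivity assumption of [3], which imposes this inequality at the vertices of $U(x)$.

## IV. Zero state costs

The proof of Theorem 1 is complete, and this section is of interest only when $s$ has zero entries. Assumptions 1 and 2 remain in force. We first show that the variables to be fixed at zero can be found from the data.

**Proposition 1.** *Let $w=T^n(0)$, where $T^n$ is the $n$-fold composition, and let $P_0=\{p\in\mathbb R^n_+: p_k=0\text{ whenever }w_k=0\}$. Then $P_0\subseteq P$, and Theorem 1 holds with $P_0$ in place of $P$. In particular, $P=\mathbb R^n_+$ if $w>0$.*

*Proof.* The set $P_0$ is closed and contains $0$. The proof of Theorem 1 thus applies once we show that $P_0\subseteq P$ and $T(P_0)\subseteq P_0$.

Applying (7) $n$ times gives $w^\top x(t)\le g_t+\dots+g_{t+n-1}$. This tends to zero when the cost is finite, so $P_0\subseteq P$.

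If $p,q\ge0$ and the support of $p$ lies in that of $q$, then $p\le cq$ for some $c\ge1$. By (6), $T(p)\le T(cq)\le cT(q)$, so $T$ preserves inclusion of supports. The supports of $0,T(0),T^2(0),\dots$ therefore form an increasing chain of subsets of $\{1,\dots,n\}$, which is constant after its first repetition. Hence $T(w)$ has the same support as $w$, and $T(P_0)\subseteq P_0$. ∎

Next we determine when the statement of [1], with only the sign corrected, is true. Call the program in ($iii$) *unrestricted* when $P$ is replaced by $\mathbb R^n_+$. If ($i$) fails, Theorem 1 shows that ($ii$) fails and that the unrestricted program is unbounded, as claimed in [1]. If ($i$) holds, the claims of [1] amount to (a) below.

**Proposition 2.** *If ($i$) holds, the following are equivalent:*

*(a) The unrestricted program is bounded, and $p_*$ is the only nonnegative solution of (4).*

*(b) Some optimal trajectory from $x_0=\mathbf 1$ satisfies $x(t)\to0$.*

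*Proof.* Assume (b). Along that trajectory, the argument for (9) applies to every $q\ge0$ with $q\le T(q)$, and gives $\mathbf 1^\top q\le\mathbf 1^\top p_*$. This bounds the program. A nonnegative solution $q$ of (4) also satisfies $q\ge p_*$, so $q=p_*$.

Assume (a), and replace $s$ by $s+\varepsilon\mathbf 1$ with $\varepsilon>0$. The unrestricted program stays feasible. It also stays bounded, since boundedness of a feasible linear program does not depend on its right-hand side. Theorem 1 gives a nonnegative $p_\varepsilon=T(p_\varepsilon)+\varepsilon\mathbf 1$ representing the perturbed optimal cost. This cost is finite, so $K(p_\varepsilon)$ drives the state to zero.

As $\varepsilon\downarrow0$, the vectors $p_\varepsilon$ decrease to a nonnegative solution of (4), which is $p_*$ by (a). There are finitely many matrices of the form (3), so one of them equals $K(p_\varepsilon)$ for arbitrarily small $\varepsilon$. Its unperturbed cost from $\mathbf 1$ is at most $\mathbf 1^\top p_\varepsilon$ for all these $\varepsilon$, and hence at most $\mathbf 1^\top p_*$. This proves (b). ∎

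Separating out the states of zero cost and perturbing the cost are both devices from the theory of stochastic shortest paths [12].

## V. Examples

The examples below satisfy Assumptions 1 and 2, and show why the statement in [1] has to be corrected.

**Example 1.** Let $n=m=1$, $A=E=1$ and $B=-1$, so that $T(p)=s+\min\{p,r\}$.

For $s=1$ and $r=0$, the optimal cost is $x_0$. The program printed in [1] has the constraint $z\ge r+Bp$ instead of $z\ge-(r+Bp)$. It admits $z=0$ with every $p\ge0$ and is unbounded. The sign must therefore be changed.

For $s=0$ and $r=1$, the input $u=0$ gives zero cost. Yet every $p\in[0,1]$ solves (4), and the unrestricted program returns $p=1$. Here $P=\{0\}$, and Theorem 1 gives the correct vector $p_*=0$. A similar loss of uniqueness for the problem of [2] was pointed out in [6, Example 4.1].

**Example 2.** The shortest path problem in [1, Example 1] has $A=E=I$, $B^\top\mathbf 1=0$ and $s=[1\ 1\ 1\ 0]^\top$, and $p=[2\ 1\ 2\ 0]^\top$ solves (4). Since $T(p+c\mathbf 1)=T(p)+c\mathbf 1$ for every $c\ge 0$, the unrestricted program is unbounded although the optimal cost is finite. Remaining at node 4 is free, while the other nodes carry positive cost, so $P=\{p\ge0:p_4=0\}$. The restriction in Theorem 1 is thus the usual convention that the destination has distance zero, and it selects $p_*=[2\ 1\ 2\ 0]^\top$.

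## VI. Conclusion

The theorem on linear cost networks follows from the one-step inequality (7), summed along trajectories, together with the improvement of a maximizer. For strictly positive state costs, this proves the theorem as restated by its authors in [3]. For nonnegative state costs, the same argument gives the optimal cost as the least nonnegative solution of the Bellman equation, computed by a linear program on a face of the orthant.
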